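# Analogies in Superposition: Sharp Capacity Thresholds for Early-Phase Feature Resemblance

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Yan and Zhang (2026) show that a transformer block trained layer by layer transfers attributes within $N$ pairs of similar entities. Their embeddings are orthonormal, so the dimension $d$ must exceed $2N$. We determine how far this requirement can be relaxed. We use fixed Gaussian entity embeddings with $d^{1.1}\le N\le d^{10}$, score each prompt over its admissible answers, and stop feature learning while the weights are still small.

First, layer-wise training has a sharp threshold at $N=\Theta(d^{3/2}/\sqrt{\log d})$, with an explicit constant. Analogical accuracy falls there from $1-o(1)$ to $o(1)$, although every premise is fitted on both sides. Second, the best possible readout of the learned features raises the threshold by exactly a factor $\sqrt2$. For squared loss with uniform attention and a frozen random output layer, this limit holds for every algorithm that sees the similarity premises only through the loss, however long it runs. Third, unfreezing the output layer during feature learning gives error-free analogies up to $N=\Theta(d^2/\log d)$, using either weight decay or a superpolynomially small initialization. Throughout, the cosine similarity of analogous entities tends to zero.

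## 1 Introduction

A model told that finches and sparrows have feathers, and that sparrows are birds, may conclude that finches are birds. Xu et al. (2026) explain this inference by *feature resemblance*. Training on the shared property gives the two entities almost parallel features, so a classifier fitted on one also works on the other.

Their analysis gives every entity its own direction. Language models know many more entities than they have dimensions. For storing facts, the cost of this superposition is understood: a $d\times d$ matrix holds order $d^2/\log d$ associations (Barnfield et al., 2026). We ask the corresponding question about inference.

> *How many analogies can feature resemblance support in dimension $d$?*

The answer comes from the following competition.

> **Resemblance in superposition.** With $N\gg d$ pairs, training raises the similarity of each pair by order $gd/N$, where $g$ is a gain set by the training scheme. The closest unrelated entity has similarity of order $\sqrt{\log N/d}$. Layer-wise training has $g\le 1$.

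We prove the following, in the setting of Sections 2 and 3.

- **A sharp threshold.** When similarity is learned first, layer-wise training with a small-weight first stage succeeds for $d^3\ge(16+\varepsilon)N^2\log N$ and fails for $d^3\le(16-\varepsilon)N^2\log N$. Joint training and two-hop reasoning with identity bridges obey the same law with explicit constants.
- **Lower bounds.** No function of these features and the embeddings answers a constant fraction of the queries when $d^3\le(8-\varepsilon)N^2\log N$. The constant $8$ is optimal. For squared loss with uniform attention, the bound covers every optimizer of the value matrix.
- **A construction beyond the limit.** Training all layers in the first stage makes the gain grow with time. With weight decay or a sufficiently small initialization, this reaches order $d^2/\log d$. The two schemes, which behave alike in the experiments of Xu et al., therefore have polynomially different capacities.

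### 1.1 Related work

**Out-of-context inference.** The task, the block and the two-stage schedule are those of Xu et al. (2026). Huang et al. (2025) and Lin et al. (2025) explain related inferences through nuclear-norm bias. All three analyses use orthonormal or one-hot inputs, so entities do not compete for input dimensions. We know of no earlier capacity threshold for this task with fixed embeddings in superposition.

**Associative memory.** Nichani et al. (2024) prove near-quadratic storage capacity. Barnfield et al. (2026) prove the sharp threshold $d^2=2N\log N$, also predicted by Giorlandino et al. (2026). Closest to our training analysis, Vural et al. (2026) study the early phase of learning to recall with random embeddings. They also give a lower bound for estimators that use noisy gradient information. These works test associations that occur in training. In our task, the two entities to be linked never occur in one example.

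**Techniques.** The view of small-initialization training as a spectral method comes from Saxe et al. (2014) and Stöger and Soltanolkotabi (2021). We use a leave-one-out argument in the tradition of El Karoui et al. (2013). Our lower bound treats analogy as a planted matching problem (Ding et al., 2021). Wee et al. (2026) prove an all-or-nothing transition for geometric planted matchings, whereas our matching is visible only through the covariance of a Gaussian matrix. The change of measure follows Arimoto's (1973) strong converse.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm. Limits are as $d\to\infty$, and "with high probability" (w.h.p.) means with probability $1-o(1)$. Accuracies converge in probability. The constant $C$ and the constants in $O(\cdot)$ are absolute.

## 2 Data Structure and Evaluation

Let $D=d+3$. The *targets* $a_1,\dots,a_N$ and *sources* $a'_1,\dots,a'_N$ are independent $\mathcal N(0,I_d/d)$ vectors in the first $d$ coordinates of $\mathbb R^D$. The relation tokens $r_1,r_2,r_3$ are the last three basis vectors. Embeddings are not trained. There are $2N$ labels $b_i,c_i$, and for $i\in[N]$ the data are

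$$
\begin{aligned}
&\text{similarity premises} && \mathcal S_1: [a_i\ r_1]\mapsto b_i,\qquad \mathcal S_2: [a'_i\ r_1]\mapsto b_i,\\
&\text{attribution premises} && \mathcal S_3: [a'_i\ r_2]\mapsto c_i,\\
&\text{test queries} && \mathcal A: [a_i\ r_2]\mapsto c_i .
\end{aligned}
$$

The softmax and the prediction range over the $N$ *admissible* answers: the $c$-labels for $r_2$, and the $b$-labels otherwise. *Accuracy* is the fraction of $\mathcal A$ answered correctly.

**Remark 1 (Two-hop reasoning).** Read $a'_i$ as the input embedding of $b_i$, and use $r_3$ in $\mathcal S_2$. This is the two-hop task with identity bridges of Xu et al. All statements and proofs below apply to it unchanged.

## 3 Setup

### 3.1 The block

On a prompt $X=[x\ r]$, the logits are

$$
f(X)=\lambda WVX\,\mathrm{softmax}\big(X^\top Zr/\sqrt D\big),\qquad Z,V\in\mathbb R^{D\times D},\quad W\in\mathbb R^{2N\times D}.
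$$

The width-$m$ linear feature layer of Xu et al. reduces exactly to this form, with rows $m^{-1/2}\sum_l w_{k,l}$ and scale $\lambda/\sqrt m$. We write $V_e$ for the first $d$ columns of $V$.

### 3.2 Training algorithm

Let $\ell$ be the cross-entropy loss. For $\kappa\in[1,\infty]$ and $n=(2+\kappa^{-1})N$, put

$$
\mathcal L=\frac1n\Big(\sum_{\mathcal S_1\cup\mathcal S_2}\ell+\frac1\kappa\sum_{\mathcal S_3}\ell\Big).
$$

Finite $\kappa$ is joint training with the similarity premises repeated $\kappa$ times. The value $\kappa=\infty$ is the similarity-first curriculum.

**Stage 1.** Run $T$ steps of gradient descent on $\mathcal L$ with step size $\eta$. The *layer-wise* scheme updates $(Z,V)$. The *end-to-end* scheme updates $(Z,V,W)$.

**Stage 2.** Freeze $Z$ and $V$. Train the $b$-rows of $W$ on $\mathcal S_1\cup\mathcal S_2$ and the $c$-rows on $\mathcal S_3$. These two problems are decoupled, so their order is irrelevant. Each uses gradient descent on its summed loss, with its own step size $\eta'$ and number of steps $T'$.

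### 3.3 Initialization and conditions

All parameters start as independent $\mathcal N(0,\sigma_0^2)$ variables. Set

$$
\nu=2+\kappa^{-2},\qquad \beta=\frac{\eta\lambda}{2n}\sqrt{\frac{\nu N}{d}},\qquad
\phi(x)=\begin{cases}1+\beta^2T^2x&\text{layer-wise},\\ \tfrac12\big[(1+\beta\sqrt x)^{2T}+(1-\beta\sqrt x)^{2T}\big]&\text{end-to-end}.\end{cases}
$$

The *growth* of Stage 1 is $\gamma=\sqrt{\phi(1)}$, and its *gain* is $g=\phi'(1)/\phi(1)$. Fix $\varepsilon\in(0,1)$.

**Condition 1.** For a large absolute constant $C_0$ and a small constant $c_\varepsilon>0$:

1. *Sizes:* $d^{1.1}\le N\le d^{10}$, $1/N\le\lambda\le N$ and $0<\beta\le1$.
2. *Features grow but stay small:* $\gamma\ge d$ and $\sigma_0\le (NT\gamma)^{-C_0}$.
3. *Moderate gain:* $\omega:=g\sqrt{d/N}\le c_\varepsilon$.
4. *Stage 2 converges:* $h:=\eta'\lambda^2\sigma_0^2\gamma^2d/4$ satisfies $h\le1$ and $N^2\le hT'\le N^{10}$.

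Xu et al. also end Stage 1 before the logits saturate, but item 2 is stricter than their requirement. Since $\gamma\ge d$, differentiation gives

$$
g=1-o(1)\quad\text{(layer-wise)},\qquad g=(1+o(1))\frac{\beta T}{1+\beta}\quad\text{(end-to-end)}. \tag{1}
$$

In particular, item 3 is automatic for layer-wise training. The outcome is decided by one number,

$$
\Lambda=\frac{g^2d^3}{\nu^2N^2\log N}.
$$

## 4 Capacity of Gradient Training

**Theorem 1 (Sharp threshold).** Under Condition 1, the following hold for both schemes.

- W.h.p., every premise has loss at most $0.01/N$ after Stage 2.
- If $\Lambda\ge4+\varepsilon$, the accuracy tends to $1$. If $\Lambda\ge25$, it equals $1$ w.h.p.
- If $\Lambda\le4-\varepsilon$, the accuracy tends to $0$.

The failure is one of inference, since the model still answers every premise correctly. Success also looks different from the orthonormal case, where analogous entities reach cosine similarity $1-o(1)$.

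**Proposition 1 (Vanishing feature similarity).** Under Condition 1, w.h.p. the trained value matrix satisfies $\max_i|\cos(Va_i,Va'_i)|=O(d^{-1/20})$. Moreover, w.h.p. *every* matrix $V$ satisfies

$$
\Big|\sum_i\langle Va_i,Va'_i\rangle\Big|\le C\sqrt{d/N}\,\sum_i\big(\|Va_i\|^2+\|Va'_i\|^2\big).
$$

## 5 Lower Bounds for Every Readout

### 5.1 Readouts

A better classifier than Stage 2 might extract more from the same features. To bound all classifiers, list the targets in random order as $x_i=a_{\pi(i)}$, where $\pi$ is a hidden uniform permutation.

A *readout* is any measurable, possibly randomized, function of $V^{(T)}$, $(x_i)$ and $(a'_j)$ that returns a map $\hat\pi:[N]\to[N]$. Its accuracy is the fraction of $i$ with $\hat\pi(i)=\pi(i)$. Thus a readout knows the features exactly, every attribution premise and every test prompt, and it has unlimited computation. It is not given the similarity premises or the output layer, with which it could look up the shared property directly.

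### 5.2 Main results

**Theorem 2 (Optimal readout).** Assume Condition 1, for either scheme. If $\Lambda\le2-\varepsilon$, the accuracy of every readout tends to $0$. If $\Lambda\ge2+\varepsilon$, the following readout has accuracy tending to $1$:

$$
\hat\pi(i)=\arg\max_j\Big[\frac{\langle Vx_i,Va'_j\rangle}{\sigma_0^2\gamma^2d}-\langle x_i,a'_j\rangle\Big].
$$

**Corollary 1 (Layer-wise capacity).** Consider layer-wise training under Condition 1, and let

$$
N_*=\frac{d^{3/2}}{(2+\kappa^{-2})\sqrt{6\log d}}.
$$

The trained model's accuracy tends to $1$ for $N\le(1-\varepsilon)N_*$ and to $0$ for $N\ge(1+\varepsilon)N_*$. For the best readout, the same holds with $\sqrt2N_*$ in place of $N_*$.

Oversampling the similarity premises therefore gains at most a factor $3/2$ in capacity.

**Remark 2.** For layer-wise training, the negative half of Theorem 2 also holds if Stage 1 uses one softmax over all $2N$ labels (Appendix D).

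For squared loss, the barrier needs neither early stopping nor small weights. Fix $Z=0$, and freeze the $b$-rows $W_b$ at a Gaussian initialization of any scale. Define

$$
\mathcal L_{\rm sq}(V)=\sum_{([x\,r],\,b_i)\in\mathcal S_1\cup\mathcal S_2}\big\|\lambda W_bV(x+r)/2-(e_i-\mathbf 1/N)\big\|^2 .
$$

**Theorem 3 (Every optimizer).** Let $d^{1.1}\le N\le d^{10}$. Suppose an algorithm receives $(x_i)$, $(a'_j)$ and the entire function $V\mapsto\mathcal L_{\rm sq}(V)$, and returns $\hat\pi$.

- If $d^3\le(8-\varepsilon)N^2\log N$, its accuracy tends to $0$.
- If $d^3\ge(8+\varepsilon)N^2\log N$, the single gradient $\nabla\mathcal L_{\rm sq}(0)$ suffices for accuracy tending to $1$.

The lower bound covers training $V$ by Adam, by second-order methods or by exact regularized minimization, followed by any use of the attribution premises.

## 6 Beyond Layer-Wise Training

By (1), an end-to-end first stage has a gain that grows linearly with time.

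**Corollary 2 (Quadratic capacity).** There is an absolute constant $c>0$ such that the following hold for the end-to-end scheme.

1. Let $d^{1.1}\le N\le cd^2/\log d$, $\beta=1$ and $T=\lceil30N\sqrt{\log N}/d^{3/2}+2\log_2d\rceil$. Choose $\lambda$, $\sigma_0$ and Stage 2 as in Condition 1. Then w.h.p. every test query is answered correctly.
2. Suppose also that all parameters are halved after each Stage-1 step (weight decay), and replace $\gamma$ by $2^{-T}\gamma$ in the definition of $h$. Then part 1 holds for every $\sigma_0\le(NT)^{-C_0}$.
3. Without weight decay, assume Condition 1 and $\sigma_0\ge d^{-K}$ for a constant $K$. Then the accuracy of every readout tends to $0$ once $N\ge Kd^{3/2}\sqrt{\log d}$.

The order $d^2/\log d$ is optimal for error-free matching by feature inner products. Indeed, Barnfield et al. (2026, Theorem 1) show that if $\limsup d^2/(N\log N)<2$, then w.h.p. no matrix $M$ satisfies $a_i^\top Ma'_i>\max_{j\ne i}a_i^\top Ma'_j$ for all $i$. This applies to $M=V_e^\top V_e$.

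## 7 Conclusion

Feature resemblance extends well beyond orthonormal embeddings. In the early-phase regime, however, layer-wise training stops at order $d^{3/2}/\sqrt{\log d}$ analogies, and a better readout changes only the constant. Letting the output layer move during feature learning can raise the exponent to $2$.

Our lower bounds do not cover trainable embeddings, or cross-entropy training of $V$ beyond the small-weight phase. Theorem 3 suggests that the layer-wise barrier persists in the latter case, but we have not proved this.

## A Proof Roadmap

Stage 1 produces a value matrix with nearly Gaussian rows, whose covariance encodes the pairing (Lemmas 1 and 2). Stage 2 ranks the answers by feature inner products (Lemma 3). Lemma 4 finds the correct score and the largest wrong score, which gives Theorem 1. Lemma 5 shows that below the information threshold, recovering a constant fraction of the pairing has probability $e^{-\Omega(N\log N)}$ on a typical event. This gives Theorem 2, and the bound is strong enough to survive the change of measure needed for Theorem 3.

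## B Useful Lemmas and Preliminaries

Put $s_i=a_i+a'_i$, and let $\bar s$ and $\bar a'$ be the averages of the $s_i$ and the $a'_i$. Define the $d\times d$ matrices

$$
\Sigma=\frac d{\nu N}\sum_i\Big[(s_i-\bar s)(s_i-\bar s)^\top+\kappa^{-2}(a'_i-\bar a')(a'_i-\bar a')^\top\Big],\qquad E=\Sigma-I,\qquad \Gamma(E)=\frac{\phi(I+E)}{\phi(1)} .
$$

The noise and signal scales are

$$
\zeta=\sqrt{\log N/d},\qquad \mu=\frac{gd}{\nu N}=\sqrt\Lambda\,\zeta,\qquad \xi=\zeta+\mu .
$$

Since $\mu\le\omega\sqrt{d/N}$, we have $\xi=O(d^{-1/20})$. The symbol $\mathsf e$ denotes any quantity of size $O(\omega)+o(1)$. It is made as small as needed by the choice of $c_\varepsilon$.

We use three standard Gaussian estimates (Vershynin, 2018). Each fails with probability at most $N^{-10}$.

- **(F1)** For a fixed matrix $B$ and independent $x,y\sim\mathcal N(0,I/d)$, both $|x^\top By|$ and $|x^\top Bx-\operatorname{tr}B/d|$ are $O(\zeta\|B\|)$. The first bound also holds for a fixed $y$ with $\|y\|\le2$.
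- **(F2)** The sample covariance of $N$ or $N-1$ standard Gaussian vectors, centered or not, is $I+O(\sqrt{d/N})$ in operator norm. Hence $\|E\|\le\rho:=C_1\sqrt{d/N}$ for an absolute constant $C_1$.
- **(F3)** Let $G\in\mathbb R^{D\times d}$ have independent $\mathcal N(0,1/d)$ entries, and let $Q=G^\top G$. Then $\|Q\|\le9$, $\operatorname{tr}Q/d=1+o(1)$ and $\operatorname{tr}Q^2/d=2+o(1)$.

We take $c_\varepsilon$ small enough that $g\rho=C_1\omega\le1/4$.

**Lemma 1 (Gain).** Let $E_1,E_2$ be symmetric with operator norm at most $\rho$, and let $q\in\{1/2,1\}$. In both the operator and the Frobenius norm,

$$
\big\|\Gamma(E_1)^q-\Gamma(E_2)^q-qg(E_1-E_2)\big\|\le C\omega g\,\|E_1-E_2\| .
$$

In particular, $\Gamma(E_1)^q=I+O(\omega)$ in operator norm.

*Proof.* The polynomial $\phi$ has only negative real roots. In the end-to-end case, a root satisfies $|1+\beta\sqrt x|=|1-\beta\sqrt x|$, so $\sqrt x$ is imaginary. Hence

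$$
\phi(1+z)/\phi(1)=\prod_k(1+p_kz),\qquad p_k>0,\qquad \sum_kp_k=g. \tag{2}
$$

The $q$-th power of this product is analytic and bounded by $2$ on $|z|\le1/(2g)$. Its Taylor series starts with $1+qgz$, and by Cauchy's estimate its $j$-th coefficient is at most $2(2g)^j$ in modulus. In both norms, $\|E_1^j-E_2^j\|\le j\rho^{j-1}\|E_1-E_2\|$. Finally, $\sum_{j\ge2}2j(2g)^j\rho^{j-1}=O(g^2\rho)=O(\omega g)$. ∎

**Lemma 2 (Stage 1).** Condition on entity embeddings of norm at most $2$ with $\|E\|\le\rho$. There is a matrix $\tilde V$, linear in the initialization, with the following properties.

1. The rows of $\tilde V_e$ are independent $\mathcal N(0,\sigma_0^2\gamma^2\Gamma(E))$ vectors. The last three columns of $\tilde V$ are those of $V^{(0)}$ and are independent of $\tilde V_e$.
2. W.h.p., $\|V^{(T)}-\tilde V\|_F\le\sigma_0N^{-18}$, and $Z^{(T)},V^{(T)},W^{(T)}$ have norm at most $N^{-20}$.
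3. The laws of $V^{(T)}$ and $\tilde V$ are at total variation distance $o(1)$.

*Proof.* **Linear dynamics.** Let $\theta=(Z,V,W)$. At $\theta=0$, both the attention and the predictions are uniform. Therefore

$$
\mathcal L(\theta)=\mathcal L(0)-\langle J,WV_e\rangle+\text{terms of order at least three}.
$$

Here row $b_i$ of $J$ is $\frac\lambda{2n}(s_i-\bar s)^\top$, and row $c_i$ is $\frac{\lambda}{2n\kappa}(a'_i-\bar a')^\top$. The relation tokens cancel, because each occurs equally often with every admissible label. Since $\eta^2J^\top J=\beta^2\Sigma$, we can write $\eta J=\beta U\Sigma^{1/2}$ with $U^\top U=I$.

Let $\mathcal T$ be the linearization of one gradient step at $0$, and let $\tilde V$ be the $V$-component of $\mathcal T^T\theta^{(0)}$. Put $H=W^\top U$. The matrices $H^{(0)}$ and $V^{(0)}$ are independent, with independent $\mathcal N(0,\sigma_0^2)$ entries.

In the layer-wise scheme, $\tilde V_e=V_e^{(0)}+\beta TH^{(0)}\Sigma^{1/2}$. In the end-to-end scheme, $\mathcal T$ sends $(V_e,H)$ to $(V_e+\beta H\Sigma^{1/2},\,H+\beta V_e\Sigma^{1/2})$, so

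$$
\tilde V_e=\tfrac12\sum_\pm\big(V_e^{(0)}\pm H^{(0)}\big)\big(I\pm\beta\Sigma^{1/2}\big)^T ,
$$

where the exponent $T$ is a power. In both cases the rows have covariance $\sigma_0^2\phi(\Sigma)$. This proves part 1.

**Remainder.** Let $A=\max_{0\le t\le T}\|\mathcal T^t\|$. In the layer-wise scheme, $A\le1+\beta T\|\Sigma\|^{1/2}\le3\gamma$. In the end-to-end scheme, (2) gives

$$
A\le(1+\beta\|\Sigma\|^{1/2})^T\le\sqrt{2\phi(\|\Sigma\|)}\le\sqrt2\,\gamma e^{g\rho/2}\le3\gamma .
$$

Write the true step as $\theta\mapsto\mathcal T\theta+\Psi(\theta)$. The step size $\eta$ and the third derivatives of $\mathcal L$ on the unit ball are at most $N^{O(1)}$. Thus $\Psi(0)=0$ and $\|\nabla\Psi(\theta)\|\le N^{C}\|\theta\|$ on that ball.

Restrict to $\|\theta^{(0)}\|\le\sigma_0N^2$, which holds w.h.p. We show by induction that $\theta^{(0)}\mapsto\theta^{(t)}$ is $2A$-Lipschitz there. If this holds for all $j<t$, then $\|\theta^{(j)}\|\le2A\sigma_0N^2\le N^{-20}$. So

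$$
\theta^{(t)}-\mathcal T^t\theta^{(0)}=\sum_{j<t}\mathcal T^{t-1-j}\Psi(\theta^{(j)})
$$

has Lipschitz constant at most $4TA^3\sigma_0N^{C+2}\le N^{-20}$, provided $C_0$ is large. This closes the induction. Since the remainder vanishes at $0$, part 2 follows.

**Total variation.** The covariance of $\tilde V/\sigma_0$ is at least the identity, because $\phi\ge1$ on $[0,\infty)$. We can therefore choose orthonormal coordinates $(u,v)$ for $\theta^{(0)}/\sigma_0$, with $u\in\mathbb R^{D^2}$, such that $\tilde V=\sigma_0Lu$ and $\|L^{-1}\|\le1$. Then

$$
V^{(T)}=\sigma_0L\big(u+\Phi(u,v)\big),
$$

where $\Phi$ is $N^{-20}$-Lipschitz and bounded by $N^{-18}$ on the ball of radius $N^2$.

For fixed $v$, the map $u\mapsto u+\Phi(u,v)$ is injective on this ball. Its Jacobian determinant is at least $(1-N^{-20})^{D^2}$, and it changes the Gaussian density by a factor $e^{O(N^{-16})}$. So the law of $V^{(T)}$, restricted to an event of probability $1-o(1)$, is at most $1+o(1)$ times the law of $\tilde V$. This proves part 3. ∎

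**Lemma 3 (Stage 2).** Let $Y\in\{0,1\}^{N\times qN}$, with $q\in\{1,2\}$, have one-hot columns and use each label $q$ times. Let $Y^\circ$ be $Y$ with its zeros replaced by $-1/(N-1)$. Suppose that all entries of $K-I$ and $F_0$ are $O(\xi)$. Starting from $B_0=0$, iterate

$$
B_{t+1}=B_t+h(Y-P_t),
$$

where $P_t$ is the columnwise softmax of $F_t=F_0+B_tK$. Assume $h\le2$ and $N^2/2\le hT'\le2N^{10}$.

Then there is $\tau\ge1$ such that every entry of $B_{T'}$ is $1+o(1)$ times the corresponding entry of $\tau Y^\circ$, uniformly. Every column has loss $O(\log N/N^2)$ at time $T'$.

*Proof.* Let $\chi(z)=(N-1)/(e^z+N-1)$, and define $\tau_0=0$ and $\tau_{t+1}=\tau_t+h\chi(\tau_t)$. Then $e^{\tau_{t+1}}\le e^{\tau_t}+4hN$, so $\tau_t=O(\log N)$. As $\chi$ decreases, $hT'\chi(\tau_{T'})\le\tau_{T'}$. Hence $\chi(\tau_{T'})=O(\log N/N^2)$ and $\tau_{T'}\ge1$.

Let $\delta=C_2\xi\log N=o(1)$ for a large constant $C_2$. We claim that $B_t$ equals $\tau_tY^\circ$ entrywise, up to factors in $[e^{-6\delta},e^{6\delta}]$.

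Assume this up to time $t$. For $j\le t$, the rows of $B_j$ have $\ell_1$ norm $O(\log N)$, and its wrong-label entries are $O(\log N/N)$. So every wrong-label logit is at most $\delta$ in modulus. In any given column, the correct logit is within $\delta$ of the correct-label entry $z_j$ of $B_j$. Consequently

$$
z_j+h\chi(z_j+2\delta)\le z_{j+1}\le z_j+h\chi(z_j-2\delta).
$$

Both bounds increase with $z_j$, because $|\chi'|\le1/4$. The lower bound sends $\tau_j-2\delta$ to $\tau_{j+1}-2\delta$, and the upper bound sends $\tau_j+2\delta$ to $\tau_{j+1}+2\delta$. Thus $|z_t-\tau_t|\le2\delta$, and all entries of $F_t-\tau_tY$ are at most $3\delta$ in modulus.

It follows that $Y-P_t$ equals $\chi(\tau_t)Y^\circ$ entrywise, up to factors in $[e^{-6\delta},e^{6\delta}]$. This proves the claim at time $t+1$. At $t=T'$ it also gives the loss bound. ∎

## C Proofs of Theorem 1 and Proposition 1

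By Lemma 2,

$$
M:=\frac{\tilde V_e^\top\tilde V_e}{\sigma_0^2\gamma^2d}=\Gamma(E)^{1/2}Q\,\Gamma(E)^{1/2},
$$

where $Q$ is as in (F3) and is independent of the embeddings. Let $\bar m=\operatorname{tr}M/d$, so that $\bar m=1+\mathsf e$. For $z\in\{0,1\}$, define the scores $S^z_{ij}=a_i^\top(M-zI)a'_j$.

**Lemma 4 (Scores).**

1. W.h.p., $x^\top My=\bar m\,\mathbf 1\{x=y\}+O(\xi)$ for all entity embeddings $x,y$.
2. For each fixed $i$, w.h.p., $S^z_{ii}=\mu+\mathsf e\xi$ and $\max_{j\ne i}S^z_{ij}=\sqrt{4-2z}\,\zeta+\mathsf e\xi$.
3. W.h.p., $S^0_{ii}-S^0_{ij}\ge\mu-4.9\zeta-|\mathsf e|\xi$ for all $i\ne j$.

*Proof.* Remove pair $i$ and the centering from $E$:

$$
E_i=\frac d{\nu N}\sum_{k\ne i}\big(s_ks_k^\top+\kappa^{-2}a'_ka'^\top_k\big)-I,\qquad M_i=\Gamma(E_i)^{1/2}Q\,\Gamma(E_i)^{1/2}.
$$

By (F2), $\|E_i\|\le\rho$ for all $i$ w.h.p. With $u=\sqrt N\bar s$ and $u'=\sqrt N\bar a'$, we have

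$$
g(E-E_i)=\mu R_i,\qquad R_i=s_is_i^\top+\kappa^{-2}a'_ia'^\top_i-uu^\top-\kappa^{-2}u'u'^\top .
$$

By (F1), $\|R_i\|=O(1)$. Lemma 1 and $\mu\le\omega$ then give

$$
M=M_i+\tfrac\mu2(R_iQ+QR_i)+O(\omega\mu) \tag{3}
$$

in operator norm. In particular, $\|M-M_i\|=O(\mu)$. Each $x\in\{a_i,a'_i\}$ is independent of the collection formed by $M_i$ and all other embeddings. Applying (F1) to $M_i$ proves part 1.

For $B\in\{I,Q\}$ and all entities $x,y$, (F1) and (F3) give $x^\top By=\mathbf 1\{x=y\}+o(1)$. They also give $x^\top Bu=o(1)$ and $x^\top Bu'=o(1)$, since $x$ enters $u$ and $u'$ with weight at most $N^{-1/2}$. Substituting into (3), we obtain, uniformly in $i$ and $j$,

$$
S^z_{ij}=\Xi_{ij}+\mu\big(\mathbf 1\{i=j\}+\mathsf e\big),\qquad \Xi_{ij}:=a_i^\top(M_i-zI)a'_j . \tag{4}
$$

Condition on $Q$ and on all embeddings except $a_i$. Then $(\Xi_{ij})_{j\in[N]}$ is a centered Gaussian vector. We have $M_i=Q+O(\omega)$ and $\operatorname{tr}(Q-zI)^2/d=2-z+o(1)$. So, by (F1), outside an event of probability $N^{-7}$ its covariance is

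$$
\frac1d\,a'^\top_j(M_i-zI)^2a'_k=\frac{(2-z)\mathbf 1\{j=k\}+\mathsf e}{d}.
$$

Thus $\Xi_{ii}=o(\zeta)$ in probability. By the Sudakov–Fernique comparison with independent variables, applied in both directions, $\max_{j\ne i}\Xi_{ij}$ has mean $(\sqrt{4-2z}+\mathsf e)\zeta$. By Gaussian concentration, its fluctuations are of order $d^{-1/2}=o(\zeta)$. With (4), this proves part 2.

For $z=0$ and small $c_\varepsilon$, Gaussian tail bounds give

$$
\mathbb P(\Xi_{ij}>2.85\zeta)=o(N^{-2}),\qquad \mathbb P(\Xi_{ii}<-2.05\zeta)=o(N^{-1}).
$$

A union bound and (4) prove part 3. ∎

**Proof of Theorem 1.** By Lemma 2, the attention weights after Stage 1 are $1/2+O(N^{-20})$, and the relation columns of $V^{(T)}$ have norm $O(\sigma_0\sqrt d)$. Since $\gamma\ge d$, the vector that $W$ multiplies on a prompt $[x\ r]$ is

$$
\frac{\lambda\sigma_0\gamma\sqrt d}{2}\Big(\frac{\tilde V_ex}{\sigma_0\gamma\sqrt d}+O(1/d)\Big).
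$$

Divide inner products of these vectors by $\bar m\lambda^2\sigma_0^2\gamma^2d/4$. The resulting kernel is $x^\top My/\bar m+O(1/d)$.

By Lemma 4(1), each of the two Stage-2 problems has the form of Lemma 3, with step $h\bar m$ and initial logits $O(N^{-39})$. This proves the loss bound.

For the query $[a_i\ r_2]$, the kernel values against $\mathcal S_3$ are $k_j=S^0_{ij}/\bar m+O(1/d)=O(\xi)$. By Lemma 3, the logit of $c_j$ is

$$
\frac{\tau N}{N-1}\Big(k_j-\frac1N\sum_lk_l+o(\xi)\Big).
$$

So the model ranks the answers by $S^0_{ij}$, up to errors $o(\xi)$.

Recall that $\mu=\sqrt\Lambda\,\zeta$. By Lemma 4(2) with $z=0$, a fixed query is correct w.h.p. if $\Lambda\ge4+\varepsilon$, and wrong w.h.p. if $\Lambda\le4-\varepsilon$. Exchangeability of the queries and Markov's inequality give the limits of the accuracy. If $\Lambda\ge25$, then $\mu\ge5\zeta$, and Lemma 4(3) shows that all queries are correct w.h.p. ∎

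**Proof of Proposition 1.** The first claim follows from Lemmas 2(2) and 4(1). For the second, (F2) gives

$$
\sum_i\|V(a_i\pm a'_i)\|^2=\frac{2N}d\|V_e\|_F^2\big(1+O(\sqrt{d/N})\big)
$$

for both signs and all $V$ simultaneously. Compare the difference of these two quantities with their sum. ∎

## D Proof of Theorem 2

The positive half follows from Lemma 2(2) and Lemma 4(2) with $z=1$.

For the negative half, note that $\pi$ is independent of the lists $(x_i)$ and $(a'_j)$. Write $E_\pi$ for $E$. In the *Gaussian model*, the readout sees the two lists and $D$ independent samples from $\mathcal N(0,\Gamma(E_\pi))$.

**Lemma 5 (Strong converse).** Let $\Lambda\le2-\varepsilon$. There is an event $\mathcal G$ of probability $1-o(1)$, determined by the embeddings and $\pi$, with the following property. For each fixed $\delta>0$ there is $c'>0$ such that, for large $d$, every readout in the Gaussian model satisfies

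$$
\mathbb P(\mathcal G\text{ and accuracy}\ge\delta)\le e^{-c'N\log N}.
$$

*Proof.* **The event.** For $S\subseteq[N]$, let

$$
\Delta_S=\sum_{i\in S}\big(x_ia'^\top_{\pi(i)}+a'_{\pi(i)}x_i^\top\big).
$$

Let $\mathcal G$ be the event that $\|E_\pi\|\le\rho$ and that, for all $S$,

$$
\|\Delta_S\|_F\le(1+C\zeta)\sqrt{2|S|}+CN/d. \tag{5}
$$

To check (5), condition on $\pi$ and $(x_i)$. W.h.p., all $\|x_i\|$ are $1+O(\zeta)$, and the matrix with rows $x_i$ has norm $O(\sqrt{N/d})$. The second moment of $\|\Delta_S\|_F$ is $2(1+1/d)\sum_{i\in S}\|x_i\|^2$. As a function of the standard Gaussian vectors $\sqrt d\,a'_j$, this norm is $O(\sqrt N/d)$-Lipschitz. So (5) fails for a given $S$ with probability at most $e^{-2N}$, and we take a union bound over the $2^N$ sets.

**A reference law.** Fix the readout's randomness and a set $S$ of size $k=\lceil\delta N\rceil$. Condition on the two lists and on $\pi$ outside $S$. There remain $k!$ equally likely completions of $\pi$.

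Since $\bar s$ does not depend on $\pi$, the matrix $E_\pi-\frac d{\nu N}\Delta_S$ is the same for all completions. Clip its eigenvalues to $[-\rho,\rho]$, and call the result $E_*$. Clipping is the Frobenius projection onto a convex set, and on $\mathcal G$ this set contains $E_\pi$. Hence $\|E_\pi-E_*\|_F\le\frac d{\nu N}\|\Delta_S\|_F$ on $\mathcal G$. Lemma 1 and (5) give

$$
\|\Gamma(E_\pi)-\Gamma(E_*)\|_F\le(1+\mathsf e)\mu\sqrt{2k}+Cg .
$$

Now $d\mu^2=\Lambda\log N$ and $dg^2=\omega^2N=o(k\log N)$. Therefore, on $\mathcal G$,

$$
\tfrac D4\,\|\Gamma(E_\pi)-\Gamma(E_*)\|_F^2\le(1-\varepsilon/2+\mathsf e)\,k\log N. \tag{6}
$$

**Change of measure.** Let $P_\pi$ and $P_*$ be the laws of the $D$ samples under the covariances $\Gamma(E_\pi)$ and $\Gamma(E_*)$. Let $1+y_l$ be the eigenvalues of $\Gamma(E_*)^{-1/2}\Gamma(E_\pi)\Gamma(E_*)^{-1/2}$. On $\mathcal G$, Lemma 1 gives $y_l=O(\omega)$ and $\sum_ly_l^2\le(1+\mathsf e)\|\Gamma(E_\pi)-\Gamma(E_*)\|_F^2$.

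Put $v=\varepsilon/4$. A Gaussian integral, a Taylor expansion and (6) give

$$
\begin{aligned}
\log\int\Big(\frac{dP_\pi}{dP_*}\Big)^{1+v}dP_*
&=-\frac D2\sum_l\big[v\log(1+y_l)+\log(1-vy_l)\big]\\
&=(1+\mathsf e)\,v(1+v)\frac D4\sum_ly_l^2\\
&\le v(1-\varepsilon/8)\,k\log N,
\end{aligned}
$$

provided $c_\varepsilon$ is small. This choice of $c_\varepsilon$ does not depend on $\delta$.

Let $\mathcal D_\pi$ be the set of samples on which $\hat\pi$ agrees with $\pi$ throughout $S$. These sets are disjoint for distinct completions, so $P_*(\mathcal D_\pi)$ has average at most $1/k!$. Hölder's inequality, followed by Jensen's inequality, gives

$$
\frac1{k!}\sum_{\pi:\ \mathcal G\text{ holds}}P_\pi(\mathcal D_\pi)\le\Big(\frac{N^{(1-\varepsilon/8)k}}{k!}\Big)^{v/(1+v)} .
$$

Since $\log k!=(1-o(1))k\log N$, the right side is at most $e^{-2c'N\log N}$ for some $c'=c'(\varepsilon,\delta)>0$. A readout with accuracy at least $\delta$ is correct on some set $S$ of size $k$. A union bound over at most $2^N$ sets finishes the proof. ∎

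By parts 1 and 3 of Lemma 2, a readout of $V^{(T)}$ can be simulated in the Gaussian model up to total variation error $o(1)$. Lemma 5 now proves Theorem 2. ∎

**Proof of Remark 2.** Let $w\in\mathbb R^{2N}$ equal $1$ on the $b$-labels and $-1$ on the $c$-labels. Pad $J$ with three zero columns. With one softmax over all labels, $J$ becomes $J+wy^\top$, where

$$
y=\frac\lambda{4nN}\Big(\sum_{\mathcal S_1\cup\mathcal S_2}(x+r)-\frac1\kappa\sum_{\mathcal S_3}(x+r)\Big).
$$

Thus $\tilde V$ gains the term $\eta T\,W^{(0)\top}wy^\top$. Because $J^\top w=0$, this term is independent of the original $\tilde V$, given the embeddings. Because $y$ does not depend on $\pi$, a readout can simulate it. The total variation bound of Lemma 2 still applies, now with $A\le N\gamma$. ∎

## E Proof of Theorem 3

Take $\kappa=\infty$ and $\phi(x)=x$. Then $\nu=2$, $g=1$, $\Gamma(E)=\Sigma$, $\omega=o(1)$ and $\Lambda=d^3/(4N^2\log N)$. Lemmas 1, 4 and 5 use only property (2) of $\phi$, so they apply, with $\varepsilon/4$ in place of $\varepsilon$. By scaling, we may take $W=W_b\in\mathbb R^{N\times D}$ to have standard Gaussian entries.

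**What the loss reveals.** Let $J_0$ have rows $(s_i-\bar s)^\top$, and write $J_0=\sqrt{2N/d}\,U\Sigma^{1/2}$ with $U^\top U=I$. Expanding the square gives

$$
\mathcal L_{\rm sq}(V)=\frac{\lambda^2}4\sum_{\mathcal S_1\cup\mathcal S_2}(x+r)^\top V^\top W^\top WV(x+r)-\lambda\langle W^\top J_0,V_e\rangle+\text{const}.
$$

The gradient at $0$ reveals $W^\top J_0$, whose rows are independent $\mathcal N(0,\frac{2N}d\Sigma)$ vectors. Lemma 4(2) with $z=1$ proves the positive half.

For the negative half, the expansion shows that $\mathcal L_{\rm sq}$ is determined by the two lists, by $W^\top W$ and by $R\Sigma^{1/2}$, where

$$
R=(W^\top W)^{-1/2}W^\top U.
$$

The frame $W(W^\top W)^{-1/2}$ is uniformly distributed and independent of $W^\top W$. Hence $R$ has the law of a $D\times d$ corner of a Haar orthogonal $N\times N$ matrix. Moreover, $R$, $W^\top W$ and the collection formed by the lists and $\pi$ are mutually independent.

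So $W^\top W$ only supplies randomness. If $\sqrt NR$ were a standard Gaussian matrix, we would be exactly in the Gaussian model. The two laws are not close in total variation when $d^2\gg N$ (Jiang and Ma, 2019), but a bound on their relative entropy is enough.

**Relative entropy.** For $N\ge D+d$, the density of $R$ is proportional to $\det(I-R^\top R)^{(N-D-d-1)/2}$ on $\{\|R\|<1\}$ (Diaconis et al., 1992). Let $\psi$ be the density of $Y=\sqrt NR$ relative to the standard Gaussian law. Then

$$
\nabla\log\psi=Y\Big[I-\frac{N-D-d-1}N\,(I-R^\top R)^{-1}\Big].
$$

Split $W$ into $W_1=U^\top W$ and its component $W_2\in\mathbb R^{(N-d)\times D}$ on the orthogonal complement of $U$. These are independent standard Gaussian matrices. Since $\|R\|^2=\max_z\|W_1z\|^2/\|Wz\|^2$, we have

$$
\frac{\|R\|^2}{1-\|R\|^2}\le\varrho:=\frac{\|W_1\|^2}{s_{\min}(W_2)^2}.
$$

It follows that $\|Y\|_F^2\le Nd\varrho$ and $\|\nabla\log\psi\|_F^2\le CNd\,\varrho\,(d/N+\varrho)^2$.

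For a standard Gaussian $p\times D$ matrix with $p\ge D\ge2$, Halko et al. (2011, Proposition A.3) give

$$
\mathbb P\Big(\frac1{s_{\min}}\ge\frac{t\,e\sqrt p}{p-D+1}\Big)\le t^{-(p-D+1)} .
$$

Together with $\mathbb E\|W_1\|^6=O(d^3)$, this yields $\mathbb E\varrho^3=O((d/N)^3)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) now gives

$$
\mathbb E\log\psi(Y)\le\tfrac12\,\mathbb E\|\nabla\log\psi(Y)\|_F^2=O(d^4/N^2).
$$

When $d^3\le8N^2\log N$, this is $O(d\log N)$.

**Transfer.** For any laws $P,P'$ and any event $\mathcal E$, data processing gives

$$
P(\mathcal E)\le\frac{\mathrm{KL}(P\|P')+\log2}{\log(1/P'(\mathcal E))}.
$$

Take $P$ to be the true model and $P'$ the Gaussian model. Let $\mathcal E$ be the event that $\mathcal G$ holds and the accuracy is at least $\delta$. By Lemma 5, $P(\mathcal E)\le Cd/(c'N)=o(1)$. The event $\mathcal G$ has the same probability $1-o(1)$ in both models, so the accuracy tends to $0$. ∎

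## F Proofs of the Corollaries

**Corollary 1.** If $N=xN_*$ for a constant $x>0$, then $\log N=(3/2+o(1))\log d$. By (1), $\Lambda=(4+o(1))/x^2$. Since $d^3/(N^2\log N)$ decreases with $N$, Theorems 1 and 2 give the result. ∎

**Corollary 2.** For $\beta=1$, we have $g=T/2$ and $\gamma=2^{T-1/2}\ge d$. The choice of $T$ and $\nu\le3$ give $\Lambda\ge25$. Also,

$$
\omega\le15\sqrt{N\log N}/d+o(1)\le15\sqrt{2c}+o(1).
$$

For small $c$, Theorem 1 proves part 1.

For part 2, halving replaces $\mathcal T$ and $\Psi$ by $\mathcal T/2$ and $\Psi/2$. It multiplies $\tilde V$ by $2^{-T}$ and gives $A\le\max(1,3\gamma2^{-T})\le3$. The remainder estimate of Lemma 2 therefore holds for $\sigma_0\le(NT)^{-C_0}$. The error $\sigma_0N^{-18}$ is still negligible against the feature scale $2^{-T}\gamma\sigma_0\sqrt d=\sigma_0\sqrt{d/2}$. The relation columns are still smaller than this scale by a factor of order $\gamma$. The rest of the proof of Theorem 1 is unchanged.

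For part 3, (1) and the inequality $\beta/(1+\beta)\le\log(1+\beta)$ give

$$
g\le(1+o(1))\log\gamma\le\log(1/\sigma_0)\le K\log d .
$$

Hence $\Lambda\le1/4$ when $N\ge Kd^{3/2}\sqrt{\log d}$, and Theorem 2 applies. ∎
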